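# When Does a Wrapper Exist? The Computational Order of Complementary and Other Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A *wrapper* turns a learner for one kind of weak label into a learner for another kind. Unbiased risk estimators suggest that the kind hardly matters: ordinary labels, single complementary labels (CLs) and multiple complementary labels (MCLs) differ only in the sample size they require. We determine when one kind can replace another in polynomial time. Given two finite transition matrices, we state a linear-programming condition and show that it yields a wrapper for every distribution-free learner. Conversely, assuming indistinguishability obfuscation and injective one-way functions, failure of the condition yields a class that is efficiently learnable from one kind of label and not from the other. The resulting order is not Blackwell's. Under it, MCLs form a strict hierarchy. For every $1\le s\le k-2$, some $k$-class problem is efficiently learnable from $s+1$ CLs per example, while with $s$ CLs per example no efficient learner beats random guessing. We also identify exactly which labelers, including instance-dependent ones, are as powerful as ordinary labels.

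## 1. Introduction

Accurate labels are costly, and many substitutes have been studied. These include *noisy labels* (Angluin & Laird, 1988), *partial labels* (Cour et al., 2011), *complementary labels* (Ishida et al., 2017; Yu et al., 2018) and *label-subset queries* (Su et al., 2026; Hutton et al., 2026). Before collecting data, one would like to know which substitutes can stand in for which.

This question arises in the work of Feng et al. (2020), where each example carries a set of incorrect classes. They built wrappers that pass such data to a learner for single CLs, and they argued informally that doing so dilutes the supervision. Two problems remain. Which wrappers exist at all? And can dilution always be repaired by collecting more examples?

In this paper, we solve both problems for realizable, distribution-free, polynomial-time learning with a fixed number of classes. We describe labelers by transition probabilities that may depend on the instance (Section 3). We then construct a wrapper from three operations: relabeling, rejection and class elimination (Section 4.1). Our main result is that, for class-conditional labelers, these operations are exhaustive under cryptographic assumptions (Section 4.2). When they fail, some concept class separates the two labelers against all efficient algorithms, with any polynomial number of examples.

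Several consequences follow (Section 5). Each additional CL strictly enlarges the family of efficiently learnable classes. Two biased CL labelers are incomparable unless their matrices differ by row and column scalings. An arbitrarily small instance-dependent bias rules out every general wrapper from MCLs to single CLs. These consequences need only obfuscation of circuits. One remaining case of the general converse uses obfuscation of Turing machines.

## 2. Related Work

This section fixes notation and reviews earlier ways of comparing supervision.

### 2.1. Multi-Class Classification

Let $\mathcal Y=\{1,\dots,k\}$, with $k$ fixed. A *concept class* is a sequence $\mathcal C=(\mathcal C_n)$ of sets of functions $c:\{0,1\}^{\mathrm{poly}(n)}\to\mathcal Y$. For a target $c$ and an instance distribution $\mu$, the risk of a classifier is
$$R(f)=\Pr_{x\sim\mu}[f(x)\ne c(x)].$$
We write $e_i$ for a coordinate vector and $\odot$ for the entrywise product. A quantity is *negligible*, written $\mathrm{negl}(n)$, if it is $n^{-\omega(1)}$.

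### 2.2. Complementary-Label Learning

In the model of Feng et al. (2020), a size $s\in\{1,\dots,k-1\}$ is drawn from a distribution $p(s)$. Then a set $\bar Y$ of $s$ incorrect classes is drawn uniformly. Extending Ishida et al. (2019), they showed that
$$\sum_{y\notin\bar Y}\mathcal L(f(x),y)-\frac{k-1-s}{s}\sum_{y\in\bar Y}\mathcal L(f(x),y)\tag{1}$$
is an unbiased estimator of the ordinary loss.

Two standard tools therefore cannot separate these labelers superpolynomially. Sample complexity changes only polynomially (see also Liu & Dietterich, 2014). Statistical queries (Kearns, 1998) can be simulated through Eq. (1) for every $s$. Linear functions over a fixed prime field, the usual example outside the statistical query model, do not help either. A candidate set gives a polynomial equation of constant degree, and random systems of such equations can be solved by linearization (Arora & Ge, 2011). To our knowledge, even ordinary labels and single CLs had not been separated for distribution-free learning with fixed $k$.

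### 2.3. Comparison of Labelers

Blackwell (1953) ordered experiments by whether one is a random relabeling of another. Van Rooyen & Williamson (2018) compared corrupted labels statistically. Hutton et al. (2026) bounded the sample complexity of label-subset feedback. On the computational side, Blum et al. (2003) separated noise-tolerant learning from statistical queries, and Blanc et al. (2025) compared malicious with nasty noise. None of these works classifies labelers by efficient learnability.

The closest work in technique concerns wiretap codes. Ishai et al. (2022) used an ideally obfuscated statistical test to show that a message can be hidden unless the receiver's channel is a degradation of the eavesdropper's. Ishai et al. (2023) obtained this from indistinguishability obfuscation for binary inputs. We borrow the obfuscated test, and also the idea of replacing a stored secret by a list decoder and a one-way check.

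Learning adds two difficulties. The weaker learner may draw far more examples than the obfuscated program can store. The stronger learner must succeed under every distribution. The answer also changes, since degradation is no longer the criterion.

## 3. General Weak Labels

We now define labelers and explain which annotation schemes they cover.

### 3.1. Data Generation Process

A *labeler* $A$ has a finite set of *states* $\Sigma$, a class $y(\sigma)\in\mathcal Y$ for each state, a finite output set $\mathcal Z$, and known rational probabilities $A(z\mid\sigma)$. Every class has at least one state. Each instance has an unknown state $\sigma(x)$, which is arbitrary subject to $y(\sigma(x))=c(x)$. An example is a pair
$$(x,z),\qquad x\sim\mu,\quad z\sim A(\cdot\mid\sigma(x)).$$
The labeler is *class-conditional* if each class has exactly one state. We then identify $\Sigma$ with $\mathcal Y$.

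**Definition 1.** A class $\mathcal C$ is *learnable from $A$* if there is an algorithm with the following property. Given $n$, $\varepsilon$ and independent examples, it halts in time $\mathrm{poly}(n,1/\varepsilon)$ and outputs a circuit $f$ with $\mathbb E R(f)\le\varepsilon$. This must hold for every $c\in\mathcal C_n$, every $\mu$ and every assignment of states.

Throughout, $A$ is the labeler we have, and $B$ is the labeler for which a learner is available. **We assume that $B$ is class-conditional and that its rows $B(\cdot\mid y)$ are distinct.** Without distinct rows, even the constant functions cannot all be learned. Outputs of $B$ are denoted by $w$.

### 3.2. Real-World Motivation

Class-conditional labelers include uniform MCLs, biased CLs, noisy labels, random partial labels and random label-subset queries. Extra states describe annotators whose habits depend on the instance.

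For example, an annotator may usually report $s$ uniformly random incorrect classes, but with probability $\lambda$ report the $s$ incorrect classes that look least plausible for $x$. Its states are the pairs $(y,\bar Y_0)$ with $y\notin\bar Y_0$ and $|\bar Y_0|=s$. We call it the *$\lambda$-biased MCL labeler*.

## 4. Comparing Labelers

We first construct a wrapper under an explicit condition, and then prove that the condition is necessary.

### 4.1. Wrappers

For $\Lambda\subseteq\Sigma$, define vectors in $\mathbb R^\Lambda$ and a cone by
$$a_z=\big(A(z\mid\sigma)\big)_{\sigma\in\Lambda},\qquad b_w=\big(B(w\mid y(\sigma))\big)_{\sigma\in\Lambda},\qquad \mathcal K_\Lambda=\Big\{\sum_z t_za_z:t_z\ge0\Big\}.$$
A weight $d\in\mathbb R_{\ge0}^\Lambda$ is *admissible* if $d\odot b_w\in\mathcal K_\Lambda$ for every $w$. Equivalently, there is a matrix $Q\ge0$ such that
$$\sum_zQ(w,z)A(z\mid\sigma)=d_\sigma B(w\mid y(\sigma))\qquad\text{for all }w\text{ and all }\sigma\in\Lambda.\tag{2}$$
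Thus, after reweighting by $d$, every loss for $B$ has an unbiased estimator with nonnegative coefficients, unlike Eq. (1). The admissible weights form a polyhedral cone.

A set of states is *mixed* if it meets at least two classes. A weight is mixed if its support is.

**Definition 2.** We write $A\succeq B$ if every mixed set $\Lambda\subseteq\Sigma$ has a mixed admissible weight.

This can be checked by finitely many linear programs.

**Theorem 1.** *If $A\succeq B$, then every class learnable from $B$ is learnable from $A$, by a wrapper that uses the given learner as a black box.*

Appendix A contains the proof. The wrapper uses $Q$ to relabel or reject examples, and trains a classifier on those it keeps. That classifier eliminates at least one state at every instance, and the wrapper recurses. Reweighting by rejection (Zadrozny et al., 2003) and shrinking candidate lists (e.g., Hutton et al., 2026) are familiar operations. We show next that nothing else is needed.

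### 4.2. Necessity of the Condition

We use two assumptions, both against polynomial-size adversaries. The first is that an injective one-way function exists.

The second is *indistinguishability obfuscation* (iO). This is an efficient randomized compiler that always preserves functionality, and whose outputs on two equivalent circuits of equal size are indistinguishable. Jain et al. (2021) constructed it from well-studied assumptions. *iO for Turing machines* is the same notion for machines with inputs of unbounded length, equal description length and equal polynomial running time. It is a stronger assumption; see Ishai et al. (2015) for a construction.

Suppose that $\Lambda$ is mixed and has no mixed admissible weight. We consider three cases:

- **(a)** zero is the only admissible weight on $\Lambda$;
- **(b)** $B$ gives ordinary labels;
- **(c)** $A$ is class-conditional, and neither (a) nor (b) holds.

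Let $\Delta(h)$ be the $\ell_1$ distance from $h$ to $\mathcal K_\Lambda$. The first lemma says that selecting examples by their $B$-output produces a state histogram far from this cone.

**Lemma 1.** *In each case there are a class $j$, a set $J\subseteq\Lambda$ and a rational $\kappa\in(0,1]$ with the following properties. In (a) and (b), $J=\emptyset$. In (c), $J=\{j\}$ and $e_j\in\mathcal K_\Lambda$. Put*
$$|h|_\circ=\sum_{\sigma\notin J}h_\sigma,\qquad \beta(d)=\sum_{y(\sigma)\ne j}d_\sigma .$$
*Then for every $d\ge0$ some output $w$ satisfies*
$$\Delta(d\odot b_w)\ge4\kappa\max\{|d\odot b_w|_\circ,\ \beta(d)\}.\tag{3}$$

See Appendix B.1. The second lemma gives a code of exponential length for which any large, unbalanced set of positions reveals the message. The decoder sees only the positions.

**Lemma 2.** *Fix an integer $q\ge1$ and $\gamma>0$. There are a polynomial $m_0(n)$, an efficiently samplable seed $\omega$, and deterministic polynomial-time algorithms*
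$$E_\omega:\{0,1\}^n\times\{0,1\}^n\to\mathbb Z_q\qquad\text{and}\qquad\mathrm{Dec}_\omega$$
*such that, for large $n$, the following holds with probability at least $1-2^{-n}$ over $\omega$. For every $r\in\{0,1\}^n$ and every $G\subseteq\{0,1\}^n$ with $|G|\ge m_0$, if the empirical distribution of $(E_\omega(u,r))_{u\in G}$ has $\ell_1$ distance more than $\gamma$ from uniform, then $r$ belongs to the list $\mathrm{Dec}_\omega(G)$.*

See Appendix B.2. These lemmas lead to the converse.

**Theorem 2.** *Let $\Lambda$ be mixed with no mixed admissible weight, and suppose that (a), (b) or (c) holds. Assume an injective one-way function. Assume iO for circuits in (a) and (b), and for Turing machines in (c).*

*Then some class of polynomial-size circuits is learnable from $B$ but not from $A$. More precisely, for an efficiently samplable choice of target, distribution and states, every polynomial-time learner from $A$ has expected accuracy at most*
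$$\max_{y\in\mathcal Y}\frac{|\{\sigma\in\Lambda:y(\sigma)=y\}|}{|\Lambda|}+\mathrm{negl}(n).\tag{4}$$

The proof occupies Appendix C. Each instance carries an obfuscated program, which predicts any label once it is shown a list of instances whose state histogram is far from $\mathcal K_\Lambda$. Lemma 1 lets a learner from $B$ produce such a list. To prove hardness, we build into each instance a hidden simulated output of $A$. We exchange the real outputs for the simulated ones one at a time, so the program need not grow with the sample size. Lemma 2 then lets us remove the secret from the program.

For class-conditional $A$, the three cases are exhaustive. Theorems 1 and 2 therefore give our main result.

**Theorem 3.** *Assume an injective one-way function and iO for Turing machines. Let $A$ and $B$ be class-conditional, with the rows of $B$ distinct. Then every class learnable from $B$ is learnable from $A$ if and only if $A\succeq B$.*

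## 5. Consequences

In this section we assume an injective one-way function and iO for circuits only. Proofs are in Appendix D.

**Number of Complementary Labels.** Only the largest possible set size matters.

**Corollary 1.** *Let $A$ and $B$ be uniform MCL labelers whose size distributions have largest support points $s$ and $s'$, respectively. If $s\ge s'$, every class learnable from $B$ is learnable from $A$. If $s<s'$, some class is learnable from $B$, while no polynomial-time learner from $A$ can guarantee accuracy above $1/k+\mathrm{negl}(n)$.*

So for $k\ge3$, no polynomial number of independent examples with one CL can in general replace examples with two.

**Comparison with Ordinary Labels.** Say that $\Lambda$ *isolates* a class $y$ if some output of $A$ is possible in a state of $\Lambda$ with class $y$, and impossible in all states of $\Lambda$ with other classes.

**Corollary 2.** *Let $A$ be any labeler, possibly instance-dependent. Every class learnable from ordinary labels is learnable from $A$ if and only if every mixed set of states isolates at least two classes.*

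For example, let the labeler choose a random threshold $i$ and report whether $y\le i$. Every $\Lambda$ isolates its smallest and largest class, so this labeler is as powerful as ordinary labels. Yet it never reveals an interior class. For $k\ge3$, it therefore cannot simulate ordinary labels in Blackwell's sense, even with rejection.

**Biased Complementary Labels.** Consider the single-CL model of Yu et al. (2018).

**Corollary 3.** *Let $k\ge3$, and let $A,B$ be $k\times k$ transition matrices with zero diagonal and positive off-diagonal entries. If $B=D_1AD_2$ for positive diagonal matrices $D_1,D_2$, the same classes are learnable from both. Otherwise, for each of the two labelers, some class is learnable from it and not from the other.*

**Instance-Dependent Bias.** A uniform MCL labeler simulates single CLs by retaining one random member of each set. No such reduction survives a small unknown bias.

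**Corollary 4.** *Let $1\le s\le k-2$, and let $\lambda\in(0,1)$ be rational. For every $B$, some class is learnable from $B$, while no polynomial-time learner from the $\lambda$-biased MCL labeler can guarantee accuracy above $1/k+\mathrm{negl}(n)$.*

## 6. Conclusion

We characterized when one class-conditional labeler can replace another in efficient distribution-free learning. Relabeling, rejection and elimination account for every such replacement. In particular, the dilution of MCLs can turn a tractable problem into one on which no efficient learner beats guessing.

The separating classes are cryptographic, so they limit general reductions and say nothing against particular models such as linear classifiers. It remains open whether circuit obfuscation suffices in case (c). For instance-dependent labelers, we have proved the converse only in cases (a) and (b).

## A. Proof of Theorem 1

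**Learning through a filter.** Suppose a filter keeps each example with overall probability $\alpha$, and a learner with accuracy parameter $\eta$ needs $N$ kept examples. Draw $\lceil N/\eta^2\rceil$ examples. Run the learner if at least $N$ are kept, and otherwise output a constant. Then
$$\alpha\cdot\mathbb E[\text{risk under the distribution of kept instances}]\le2\eta.\tag{5}$$
This is immediate if $\alpha\le\eta$. Otherwise, the waiting time for $N$ kept examples has mean at most $N/\eta$, so Markov's inequality bounds the probability of a shortage by $\eta$.

**Induction.** We show by induction on $|\Lambda|$ that $\mathcal C$ is learnable from $A$ under the promise that $\sigma(x)\in\Lambda$ almost surely. If $\Lambda$ is not mixed, a constant classifier suffices.

Otherwise, choose a rational solution $(d,Q)$ of Eq. (2) with $d$ mixed. Scale both so that $\sum_wQ(w,z)\le1$ for all $z$. Replace $(x,z)$ by $(x,w)$ with probability $Q(w,z)$, and reject it with the remaining probability. By Eq. (2), an instance $x$ is kept with probability $d_{\sigma(x)}$, and its new label then has law $B(\cdot\mid c(x))$.

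Run the learner for $B$ through this filter with parameter $\eta_1$, obtaining $f_1$. Let $d_{\min}$ be the least positive entry of $d$, and put
$$\mathcal E=\{x:d_{\sigma(x)}>0,\ f_1(x)\ne c(x)\}.$$
Eq. (5) gives $\mathbb E\mu(\mathcal E)\le2\eta_1/d_{\min}$.

For each class $y$, let
$$\Lambda_y=\Lambda\setminus\{\sigma:d_\sigma>0,\ y(\sigma)\ne y\}.$$
This is a proper subset of $\Lambda$ because $d$ is mixed. If $f_1(x)=y$ and $x\notin\mathcal E$, then $\sigma(x)\in\Lambda_y$. On fresh examples, run the inductive learner for $\Lambda_y$ through the filter $\{f_1(x)=y\}$, with parameter $\eta_2=\varepsilon/(4k)$. Use its output on that cell.

These $k$ runs draw $N_2=\mathrm{poly}(n,1/\varepsilon)$ examples in total, and $N_2$ does not depend on $\eta_1$. Except with probability $N_2\mu(\mathcal E)$, they coincide with ideal runs whose filters also reject $\mathcal E$. The ideal runs satisfy their promises. By Eq. (5), the final classifier satisfies
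$$\mathbb ER(f)\le2k\eta_2+(N_2+1)\frac{2\eta_1}{d_{\min}}.$$
Taking $\eta_1=\varepsilon d_{\min}/(4N_2+4)$ makes this at most $\varepsilon$. The recursion has constant depth, so the time is polynomial. ∎

## B. Proofs of the Two Lemmas

### B.1. Proof of Lemma 1

Hoffman's (1952) bound states that, for a fixed matrix $L$, the distance from $d$ to $\{v:Lv\le0\}$ is at most a constant times $\|(Ld)_+\|_1$.

Let $\mathcal D$ be the cone of admissible weights. Describe $\mathcal K_\Lambda$ by finitely many linear inequalities. A vector $h$ violates each of them by $O(\Delta(h))$. Hence, for some constant $C$,
$$\operatorname{dist}_1(d,\mathcal D)\le C\max_w\Delta(d\odot b_w)\qquad\text{for all }d\ge0.$$

In case (a), the left side is $\|d\|_1$. This dominates both terms in the maximum in Eq. (3), for any $j$.

In case (c), $\mathcal D$ is a nonzero convex cone whose elements have at most one nonzero coordinate. It is therefore the ray through some $e_j$. Choosing $w$ with $B(w\mid j)>0$ shows that $e_j\in\mathcal K_\Lambda$. The left side equals $|d|_\circ=\beta(d)$, which is at least $|d\odot b_w|_\circ$.

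In case (b), $b_w$ is the indicator of class $w$. A nonnegative vector supported in one class is then admissible exactly when it lies in $\mathcal K_\Lambda$. At most one class supports a nonzero vector of this kind, since otherwise a sum of two would be mixed and admissible. Call that class $j$, choosing $j$ arbitrarily if there is none.

By compactness, there is $\kappa'>0$ such that $\Delta(v)\ge\kappa'\|v\|_1$ for every $v\ge0$ supported in a single class other than $j$. Let $w\ne j$ be the class of largest $d$-mass. Then $\|d\odot b_w\|_1\ge\beta(d)/k$, which gives Eq. (3). ∎

### B.2. Proof of Lemma 2

We use two published results.

- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $p$ of degree at most $t$ in independent uniform signs satisfies $\|p\|_a\le(a-1)^{t/2}\|p\|_2$ for $a\ge2$.
- **List decoding** (Guruswami & Sudan, 2000). For every $n$ and $\delta_0>0$, there is a code $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^D$ with $n\le D\le\mathrm{poly}(n/\delta_0)$. In deterministic time $\mathrm{poly}(n/\delta_0)$, one can encode, and one can list all $r$ with $\langle v,\mathrm{Enc}(r)\rangle\ge\delta_0D$ for a given $v\in\{\pm1\}^D$.

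The use of low moments to control thresholds of a sum is related to Diakonikolas et al. (2010).

**Construction.** Partition $\mathbb R$ into $q$ intervals with rational endpoints, so that their standard Gaussian masses are within $\gamma/2$ of uniform in $\ell_1$. There is an integer $t$ with the following property: every distribution whose first $t$ moments are within $1/t$ of the Gaussian moments gives these intervals masses within $\gamma$ of uniform. Otherwise, a sequence of counterexamples would converge to the Gaussian in all moments, hence weakly, a contradiction.

Set
$$\zeta=\frac1{2t(t+1)!},\qquad L=2(2n)^{t/2},\qquad\delta=\frac{\zeta}{2L+2}.$$
Take the code above with $\delta_0=\delta^2/4$, and let $m_0=D^{2t}$.

The seed $\omega$ is a random polynomial of degree less than $D^t$ over $\mathbb F_{2^D}$. Its evaluations give uniform, $D^t$-wise independent vectors $\alpha_u\in\{\pm1\}^D$, indexed by $u\in\{0,1\}^n$. Define $E_\omega(u,r)$ to be the index of the interval containing $\langle\alpha_u,\mathrm{Enc}(r)\rangle/\sqrt D$.

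For $I\subseteq\{1,\dots,D\}$, write $\alpha^I=\prod_{i\in I}\alpha_i$. For a set $G$, let
$$V_I=\frac1{|G|}\sum_{u\in G}\alpha_u^I,\qquad V^{(\ell)}=(V_I)_{|I|=\ell}.$$

**Step 1: the vectors $V^{(\ell)}$ are short for every large $G$.** Fix $1\le\ell\le t$ and a unit vector $\theta=(\theta_I)_{|I|=\ell}$. Put $p_\theta(\alpha)=\sum_I\theta_I\alpha^I$. Hypercontractivity with $a=2n$ and Markov's inequality give
$$\Pr[|p_\theta(\alpha)|>L]\le2^{-2n}.$$
So the probability that $|p_\theta(\alpha_u)|>L$ for at least $D^t$ distinct strings $u$ is at most $2^{nD^t}2^{-2nD^t}$.

Take a union bound over $\ell$ and over $1/2$-nets of the unit spheres, each of size at most $5^{D^t}$. For large $n$, the total failure probability is at most $2^{-n}$. Call the remaining seeds *good*.

We always have $|p_\theta|\le D^{t/2}$. For a good seed and $|G|\ge m_0$, every net vector therefore satisfies $\langle\theta,V^{(\ell)}\rangle\le L+1$. Thus
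$$\|V^{(\ell)}\|_2\le2L+2\qquad(1\le\ell\le t).\tag{6}$$

**Step 2: imbalance produces a correlation.** For $b\in\{\pm1\}^D$, let
$$\xi=D^{-1/2}\sum_ib_i,\qquad\psi_\ell=D^{-\ell/2}\sum_{|I|=\ell}b^I,\qquad\psi_{-1}=0.$$
Direct expansion gives
$$\xi\psi_\ell=(\ell+1)\psi_{\ell+1}+\Big(1-\frac{\ell-1}{D}\Big)\psi_{\ell-1}.$$
Hence, for $i\le t$, we have $\xi^i=\sum_{\ell\le i}c_{i\ell}\psi_\ell$ with nonnegative coefficients of total at most $(i+1)!$. The coefficient $c_{i0}$ is the mean of $\xi^i$ under uniform $b$. For large $n$, it is within $1/(2t)$ of the Gaussian moment.

Let $S=\mathrm{Enc}(r)$, and take $b=\alpha_u\odot S$ with $u$ uniform in $G$. If each of $\psi_1,\dots,\psi_t$ had mean at most $\zeta$ in absolute value, the first $t$ moments of $\xi$ would be within $1/t$ of the Gaussian moments. The assumed imbalance therefore gives some $1\le\ell\le t$ with
$$\Big|\sum_{|I|=\ell}V_IS^I\Big|>\zeta D^{\ell/2}.\tag{7}$$

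**Step 3: reduction to a linear correlation.** For $|I'|=\ell-1$, define $v^{I'}\in\mathbb R^D$ by $v^{I'}_i=V_{I'\cup\{i\}}$ for $i\notin I'$, and $v_i^{I'}=0$ otherwise. Then
$$\sum_{I'}S^{I'}\langle v^{I'},S\rangle=\ell\sum_{|I|=\ell}V_IS^I,\qquad\sum_{I'}\|v^{I'}\|_2^2=\ell\|V^{(\ell)}\|_2^2.$$
Suppose that $|\langle v^{I'},S\rangle|\le\delta\sqrt D\|v^{I'}\|_2$ for all $I'$. Cauchy–Schwarz and Eq. (6) would then bound the left side of Eq. (7) by $\delta(2L+2)D^{\ell/2}=\zeta D^{\ell/2}$. So some $v=\pm v^{I'}$ satisfies $\langle v,S\rangle>\delta\sqrt D\|v\|_2$.

**Step 4: rounding.** Rescale $v$ so that $\|v\|_2^2=D$. Clip its entries to $[-2/\delta,2/\delta]$, obtaining $v'$. Since $|v_i-v_i'|\le\delta v_i^2/2$, we have $\langle v',S\rangle\ge\delta D/2$.

For $\tau$ uniform in this interval, $\mathbb E\operatorname{sign}(v_i-\tau)=\delta v_i'/2$. Hence some threshold word $(\operatorname{sign}(v_i-\tau))_i$ has inner product at least $\delta^2D/4$ with $S$.

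The decoder enumerates $\ell$, $I'$, both signs and the at most $D+1$ threshold words, and list-decodes each word. This takes time $\mathrm{poly}(n,|G|)$, and the union of the lists contains $r$. ∎

## C. Proof of Theorem 2

### C.1. The Concept Class

Take $j,J,\kappa$ from Lemma 1. Let $\Pi$ be the joint law of a uniform state $\sigma\in\Lambda$ and an output $z\sim A(\cdot\mid\sigma)$. Discard outputs of probability zero. The posterior $\pi_z$ of $\sigma$ given $z$ is a multiple of $a_z$, so $\pi_z\in\mathcal K_\Lambda$.

Let $q$ be a common denominator of these posteriors. Choose maps $T_z:\mathbb Z_q\to\Lambda$ taking the value $\sigma$ exactly $q\pi_z(\sigma)$ times. If $z$ has its marginal law and $\rho$ is independent and uniform in $\mathbb Z_q$, then
$$(T_z(\rho+i),z)\sim\Pi\qquad\text{for every fixed }i\in\mathbb Z_q.\tag{8}$$
Apply Lemma 2 with $\gamma=\kappa/(2q)$, and set
$$m=4q|\mathcal Z|m_0+\lceil16|\Lambda|/\kappa\rceil.$$

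We use a *puncturable pseudorandom function* $F_K$ on $\{0,1\}^n$. For any point $u$, it has a punctured key $K\{u\}$ that evaluates $F_K$ everywhere except at $u$. Given that key, $F_K(u)$ is indistinguishable from uniform. Such functions exist if one-way functions do, and their use with iO follows Sahai & Waters (2014).

Use the bits of $F_K(u)$ to sample a pair $(z(u),\rho(u))$ with the law above, up to exponentially small rounding error. For a secret $r\in\{0,1\}^n$, define
$$\sigma(u)=T_{z(u)}\big(\rho(u)+E_\omega(u,r)\big).\tag{9}$$

The program $P(G,u)$ takes a list $G$ of strings and a further string $u$. It computes the histogram $h\in\mathbb N^\Lambda$ of the states of the strings in $G$. It *accepts* $G$ if those strings are distinct and
$$\Delta(h)\ge m+\kappa|h|_\circ.\tag{10}$$
It then outputs $y(\sigma(u))$, and otherwise it outputs $\bot$. In cases (a) and (b), $P$ is a circuit for lists of length $\lceil m/\kappa\rceil$. In case (c), it is a machine for lists of any length. All programs used below are padded to a common size and running time.

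Let $O$ be an obfuscation of $P$. Instances are pairs $(O',u)$, where $O'$ is any string of the same length as $O$. Define
$$c(O',u)=\begin{cases}y(\sigma(u)),&O'=O,\\ j,&O'\ne O.\end{cases}$$
The class $\mathcal C_n$ contains these functions for all $K,r,\omega$ and all coins of the obfuscator. Each has a polynomial-size circuit.

### C.2. Learning from $B$

Fix any target and any $\mu$. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. Set $M=\lceil m/\kappa\rceil$ if $J=\emptyset$, and $M=\lceil m/(\kappa\eta^2)\rceil$ otherwise. Stage 2 will use $\lceil\log_2(1/\eta)\rceil$ batches of $\lceil M/(\kappa\eta)\rceil$ examples each. Let $N_2$ be their total size, and put $\tau=\eta/N_2^2$.

**Stage 1: memorize frequent instances.** Draw $N_1=O(\tau^{-1}\log(1/(\tau\eta)))$ examples, with a sufficiently large constant. Call an instance *frequent* if it occurs at least $\tau N_1/2$ times. Assign it the class whose row of $B$ is nearest to its empirical output distribution.

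There are at most $1/\tau$ instances of mass at least $\tau$, and at most $2/\tau$ frequent instances. By Chernoff bounds, except with probability $\eta$, all of the former are frequent and all of the latter are classified correctly. Condition on such an outcome.

Every candidate below uses these answers on frequent instances. The first candidate predicts $j$ everywhere else.

**Stage 2: find an accepted list.** Consider each batch, each string $O'$ occurring in it, and each output $w$. Let $G$ list the $u$-parts of the first $M$ examples in the batch that are infrequent, carry $O'$ and have output $w$, if there are that many.

Form a candidate that predicts $O'(G,u)$ on infrequent instances $(O',u)$, and $j$ on all other infrequent instances. Programs are run with the polynomial time bound of a valid obfuscation, and invalid answers are replaced by $j$.

We claim that, with probability at least $1-2\eta$, some candidate has risk at most $\eta$. Let $d_\sigma$ be the mass of the infrequent instances $(O,u)$ with $\sigma(u)=\sigma$. The first candidate has risk $\beta(d)$, so assume $\beta(d)>\eta$.

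Take $w$ from Lemma 1, and put $v=d\odot b_w$. An example qualifies for the pair $(O,w)$ with probability
$$\|v\|_1\ge\Delta(v)\ge4\kappa\eta.$$
By Markov's inequality for the waiting time, a batch contains fewer than $M$ qualifying examples with probability at most $1/4$.

In an infinite stream, the states of qualifying examples are independent with law $\hat v=v/\|v\|_1$. Put $\theta=\max\{|\hat v|_\circ,\eta\}$. Eq. (3) and $\|v\|_1\le1$ give $\Delta(\hat v)\ge4\kappa\theta$. Also $\kappa\theta^2M\ge m$, since $\theta=1$ when $J=\emptyset$.

The histogram $h$ of the first $M$ such states satisfies $\mathbb E\|h-M\hat v\|_1\le\sqrt{|\Lambda|M}$. Therefore
$$\Pr[\|h-M\hat v\|_1>\kappa\theta M]\le\sqrt{|\Lambda|/(\kappa m)}\le1/4.$$
Outside this event,
$$\Delta(h)\ge3\kappa\theta M,\qquad\kappa|h|_\circ\le2\kappa\theta M,\qquad m\le\kappa\theta M,$$
so Eq. (10) holds.

Each batch thus yields a list satisfying Eq. (10) with probability at least $1/2$, and some batch does so except with probability $\eta$. The probability that any infrequent instance occurs twice in Stage 2 is at most $N_2^2\tau=\eta$. An accepted list gives a candidate of risk zero, which proves the claim.

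**Stage 3: select a candidate.** On fresh examples, choose the candidate with the least average loss $\|B(\cdot\mid f(x))-e_w\|_2^2$. Up to a constant independent of $f$, the expected loss is
$$\mathbb E\|B(\cdot\mid f(x))-B(\cdot\mid c(x))\|_2^2.$$
Since the rows are distinct, this lies between two positive constant multiples of $R(f)$. There are polynomially many candidates. By Hoeffding's inequality, polynomially many examples suffice to select one of risk $O(\eta)$, except with probability $\eta$.

The overall expected risk is $O(\eta)\le\varepsilon$, so $\mathcal C$ is learnable from $B$.

### C.3. Accepted Lists Reveal the Secret

**Lemma 3.** *Let $\omega$ be good, and suppose that Eq. (9) holds except possibly at one string $u^*$. Partition an accepted list $G$, with $u^*$ removed, into groups according to $(z(u),\rho(u))$. Then $r\in\mathrm{Dec}_\omega(G')$ for some group $G'$.*

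*Proof.* Suppose not. Call $z$ *trivial* if $\pi_z$ is supported in $J$. The strings with trivial $z(u)$ contribute a vector of $\mathcal K_\Lambda$ to $h$: there are none if $J=\emptyset$, and otherwise they contribute a multiple of $e_j$.

Consider the other strings of $G\setminus\{u^*\}$. Let $N'$ be their number and $h'$ their histogram, and let $\bar h\in\mathcal K_\Lambda$ be the sum of their posteriors $\pi_{z(u)}$. Put $\nu=\|h'-\bar h\|_1$. Then $\Delta(h)\le\nu+1$.

By Lemma 2, in each group of size at least $m_0$ the symbols $E_\omega(u,r)$ are within $\gamma$ of uniform. The states in that group are therefore within $\gamma$ of $\pi_z$. There are at most $q|\mathcal Z|$ groups, so
$$\nu\le\gamma N'+2q|\mathcal Z|m_0.$$

Every nontrivial $z$ has $|\pi_z|_\circ\ge1/q$, so $|h|_\circ\ge N'/q-\nu$. Since $\gamma=\kappa/(2q)$,
$$\nu\le\tfrac\kappa2\big(|h|_\circ+\nu\big)+2q|\mathcal Z|m_0.$$
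Hence $\nu\le\kappa|h|_\circ+4q|\mathcal Z|m_0$. It follows that $\Delta(h)<m+\kappa|h|_\circ$, contradicting Eq. (10). ∎

### C.4. Hardness of Learning from $A$

Choose $K,r,\omega$ and $O$ at random. Let $\mu$ be the law of $(O,u)$ with $u$ uniform, and give this instance the state $\sigma(u)$. The states of instances outside the support are irrelevant.

Fix a polynomial-time learner using $N$ examples. Draw its strings $u_1,\dots,u_N$ and a test string $u^*$ in advance. Except with negligible probability, these strings are distinct and $\omega$ is good. The learner *wins* if it predicts $y(\sigma(u^*))$. Each change below alters the winning probability negligibly.

We use the following operation, called *resampling at $u$*. First replace $K$ in the program by $K\{u\}$ and the hardwired state $\sigma(u)$. The function is unchanged, so iO applies. Then replace $F_K(u)$ by fresh randomness everywhere it is used, which is allowed by punctured pseudorandomness. By Eq. (8), the pair $(\sigma(u),z(u))$ now has law $\Pi$, independently of $K\{u\},r,\omega$. The program depends on this pair only through $\sigma(u)$.

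**Game 1.** For $i=1,\dots,N$ in turn, replace the labeler's output on example $i$ by $z(u_i)$. To justify step $i$, resample at $u_i$ in the experiments before and after the step. In both, conditional on $\sigma(u_i)$ and the rest of the experiment, the output shown has law $A(\cdot\mid\sigma(u_i))$. The two resampled experiments are therefore identically distributed. Only one point is punctured at a time, so the padding does not depend on $N$.

**Game 2.** Resample at $u^*$. The test state is now an independent uniform $\sigma^*\in\Lambda$, hardwired in the program. The training outputs are computed from $K\{u^*\}$ alone, and $r$ is used only inside the program.

**Game 3.** Let $g$ be an injective one-way function with hard-core bit $\mathrm{hc}$. By Goldreich & Levin (1989), we may take the inner product with a public random string. Replace the stored secret $r$ by the pair $(g(r),\mathrm{hc}(r))$.

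On input $(G,u)$, the new program uses $K\{u^*\}$ to form the groups of Lemma 3, and decodes each group. It searches the resulting lists for an $r'$ such that $(g(r'),\mathrm{hc}(r'))$ equals the stored pair. If there is none, it outputs $\bot$. Otherwise it runs the program of Game 2 with $r'$ in place of $r$.

By injectivity, any match equals $r$. By Lemma 3, a match is found whenever the old program accepts. The two programs thus agree on every input, and iO applies.

**Game 4.** The experiment now uses $r$ only through the stored pair. By the hard-core property, we may replace that pair by $(g(r),1-\mathrm{hc}(r))$. No string matches the new pair, so the program always outputs $\bot$.

**Game 5.** By iO, replace the program by a fixed program that always outputs $\bot$.

In Game 5, the learner's prediction is independent of the uniform state $\sigma^*$. This proves Eq. (4). Since $\Lambda$ is mixed, that bound stays a constant below one, so $\mathcal C$ is not learnable from $A$. ∎

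## D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

For a uniform MCL labeler, the rows are distinct, and the vector of a possible output $\bar Y$ is a positive multiple of the indicator of $\mathcal Y\setminus\bar Y$.

Suppose $s\ge s'$. The indicator of any set of size at least $k-s$ is a nonnegative combination of the indicators of its subsets of size $k-s$. So the all-ones weight is admissible on every $\Lambda$, and Theorem 1 applies.

Suppose $s<s'$, and take $\Lambda=\mathcal Y$. Every nonzero vector of $\mathcal K_\Lambda$ has at least $k-s$ nonzero coordinates. An admissible $d$ must therefore vanish on every set of size $k-s'\ge1$, so $d=0$. Apply Theorem 2 in case (a). ∎

### D.2. Proof of Corollary 2

For ordinary labels, $d$ is admissible exactly when its restriction to each class lies in $\mathcal K_\Lambda$. The generators $a_z$ are nonnegative, so a class supports a nonzero vector of $\mathcal K_\Lambda$ exactly when $\Lambda$ isolates it. Thus a mixed admissible weight exists exactly when two classes are isolated. Apply Theorem 1, and Theorem 2 in case (b). ∎

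### D.3. Proof of Corollary 3

Take $\Lambda=\mathcal Y$. A vector of $\mathcal K_\Lambda$ that vanishes at coordinate $z$ is a multiple of $a_z$, since all other generators are positive there. So $d$ is admissible exactly when $d\odot b_z=t_za_z$ for some $t_z\ge0$, for every $z$.

Suppose $d_y>0$. For any $y'\ne y$, choose $z\notin\{y,y'\}$. Then $t_z>0$, and hence $d_{y'}>0$. A nonzero admissible weight is therefore positive, and one exists exactly when $B=D_1AD_2$.

This relation is symmetric in $A$ and $B$. If it holds, the positive weight restricts to an admissible weight on every $\Lambda$, and Theorem 1 applies in both directions. If it fails, Theorem 2 in case (a) applies in both directions. ∎

### D.4. Proof of Corollary 4

Let $\Lambda=\Sigma$, and let $(d,Q)$ satisfy Eq. (2). Write $Q_{\bar Y}=Q(\cdot,\bar Y)$, and let $\bar Q_y$ be the average of these vectors over the size-$s$ sets that omit $y$. For the state $(y,\bar Y_0)$, Eq. (2) reads
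$$(1-\lambda)\bar Q_y+\lambda Q_{\bar Y_0}=d_{(y,\bar Y_0)}B(\cdot\mid y).$$
Averaging over $\bar Y_0$ shows that $\bar Q_y$ is a multiple of $B(\cdot\mid y)$. Since $\lambda>0$, the same holds for $Q_{\bar Y_0}$ whenever $y\notin\bar Y_0$.

Each $\bar Y_0$ omits at least two classes, and distinct probability vectors are not parallel. Hence $Q=0$, and so $d=0$. Theorem 2 applies in case (a). Every class has the same number of states, so the bound in Eq. (4) is $1/k+\mathrm{negl}(n)$. ∎
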